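# A finite-sample guarantee for the importance-sampling estimator of conditional value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) reduces the asymptotic variances of the estimators of value-at-risk (VaR) and conditional value-at-risk (CVaR) when the likelihood ratio is below one in the tail. We ask whether this guarantee holds at a fixed sample size. Suppose that, below a level $u\ge$ VaR, the likelihood ratio is nondecreasing and at most $n/N\le 1$, and that the VaR estimate is capped at $u$. We prove that the IS estimator of $\alpha$-CVaR from $n$ replications then has no larger mean squared error than the ordinary estimator from $N$ replications. This holds for every distribution with a square-integrable left tail, whenever $N\alpha\ge2$ is an integer. The statement fails without monotonicity, with any larger bound on the likelihood ratio, for $N\alpha=1$, and for VaR.

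*Keywords:* Conditional value-at-risk; Value-at-risk; Importance sampling; Mean squared error; Binomial comparison

## 1. Introduction

Estimating value-at-risk (VaR) and conditional value-at-risk (CVaR) by simulation is expensive, because only a small fraction $\alpha$ of the replications reach the relevant tail. Importance sampling (IS) is the usual remedy. Sun and Hong [20] derived asymptotic representations of the IS estimators of both risk measures and obtained a simple rule: a likelihood ratio below one in the tail reduces both asymptotic variances.

The rule assumes a smooth positive density at the VaR, and it does not say at what sample size the advantage appears. In this paper we ask whether it is true at a given sample size, for all distributions at once.

For a sample mean of a function supported in the tail, the answer is elementary. If the likelihood ratio is at most $n/N\le1$ there, then $n$ IS replications give no larger variance than $N$ ordinary ones. The CVaR estimator is nonlinear and biased, and its squared error is not a convex function of the weights. Indeed, we show that the rule can fail for it at arbitrarily large sample sizes, even under the assumptions of [20].

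Our main result is that monotonicity of the likelihood ratio restores the rule exactly. Suppose that, below a level $u\ge$ VaR, the likelihood ratio is nondecreasing and at most $n/N\le1$. Cap the VaR estimate at $u$, and let $N\alpha\ge2$ be an integer. Then the mean squared error (MSE) of the IS estimator of CVaR from $n$ replications is at most that of the ordinary estimator from $N$ replications (Theorem 1). There is no constant factor or remainder term, and the distribution needs only a square-integrable left tail. Exponential tilting satisfies the monotonicity condition. Without that condition, the bias comparison still holds and the MSE comparison holds up to a universal factor (Theorem 2). For VaR, no such factor exists.

The analyses of IS estimators of VaR and CVaR that we know of compare them with the ordinary estimators asymptotically. Glynn [8], Chu and Nakayama [6] and He et al. [9] proved central limit theorems for quantiles; Hult and Svensson [12] and Deo and Murthy [7] studied the limiting variances at extreme levels; Nyquist [16] proved moderate deviation principles. Finite-sample bounds are available for the ordinary CVaR estimator, e.g., Brown [2], and for IS estimators of means, e.g., Chatterjee and Diaconis [4], but they do not order the errors of two estimators. The closest exact comparisons relate IS to rejection sampling for means [3,5], and order the biases of sample-average optimal values [15].

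We use the rejection coupling of [3,5], Hoeffding's binomial comparisons [10,11], and a second-moment comparison of Bentkus [1] and Pinelis [18]. The new step is to control the nonconvex part of the squared error with constants good enough for all sample sizes.

Section 2 defines the estimators and states the assumptions. Section 3 gives the comparisons and the counterexamples. The longer proofs are in the Appendix.

## 2. Importance sampling for VaR and CVaR

Let $L$ be a portfolio value with distribution function $F$. Write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Throughout, we assume that $\mathrm E[((-L)^+)^2]<\infty$. Atoms and gaps in the distribution are allowed. For $0<\alpha<1$, the $\alpha$-VaR and $\alpha$-CVaR are
$$v=\inf\{x:F(x)\ge\alpha\},\qquad c=v-\frac1\alpha \mathrm E(v-L)^+ .$$

Let $G$ be an IS measure, and let the likelihood ratio $\mathcal L$ be the density of the original measure with respect to $G$. The measures may be defined on a space of risk factors, so $\mathcal L$ need not be a function of $L$. A subscript $G$ marks expectations under the IS measure. Given independent replications $(L_i,\mathcal L_i)$, $i=1,\dots,n$, under $G$, set
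$$F_n(x)=\frac1n\sum_{i=1}^n I\{L_i\le x\}\mathcal L_i,\qquad v_n=\inf\{x:F_n(x)\ge\alpha\}.$$

If $G\{\mathcal L<\alpha\}>0$, then $v_n=\infty$ with positive probability, so a safeguard is needed before one can speak of an MSE. We fix a level $u\ge v$ and define
$$v_n^u=v_n\wedge u,\qquad c_n^u=v_n^u-\frac1{n\alpha}\sum_{i=1}^n(v_n^u-L_i)^+\mathcal L_i. \tag{1}$$
These are the estimators of [20] whenever $v_n\le u$.

Let $\tilde c_N$ be the ordinary estimator, obtained from $N$ independent copies of $L$ with unit weights and no cap. Let $\tilde c_N^u$ be its capped version. We compare $c_n^u$ with both, so none of its advantage comes from the cap.

**Assumption 1.** $N\ge n$, and $\mathcal L\le n/N$ on $\{L<u\}$.

For $N=n$, this is the non-strict form of the condition in [20], imposed up to the cap.

**Assumption 2.** For every nondecreasing concave function $h$ on $[0,\infty)$, the expectation $\mathrm E[h(\mathcal L)\mid L\le x]$ is nondecreasing in $x$ on $\{x<u:F(x)>0\}$.

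The expectation is under the original measure. Assumption 2 holds if $\mathcal L$ is a nondecreasing function of $L$ on $\{L<u\}$, that is, if worse outcomes are oversampled at least as strongly as milder ones. More generally, it holds if the conditional distribution of $\mathcal L$ given $L=x$ is stochastically nondecreasing in $x<u$.

## 3. Finite-sample comparisons of the estimators

We first express the MSE as the integral of a kernel. We then compare the kernels of the two estimators point by point.

### 3.1. A representation of the MSE

Since $n^{-1}\sum_i(y-L_i)^+\mathcal L_i=\int_{-\infty}^yF_n(x)\,dx$, we have
$$c_n^u=u-\frac1\alpha\int_{-\infty}^u (F_n(x)\wedge\alpha)\,dx,\qquad c=u-\frac1\alpha\int_{-\infty}^u (F(x)\wedge\alpha)\,dx .$$
Let $k=N\alpha$ and $W=N\mathcal L/n$, and put
$$S_x=\sum_{i=1}^nW_iI\{L_i\le x\},\qquad D_x=S_x\wedge k-(NF(x))\wedge k .$$
Under Assumption 1, for $x<u$, the variable $S_x$ is a sum of $n$ i.i.d. variables in $[0,1]$ and has mean $NF(x)$. Moreover,
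$$c_n^u-c=-\frac1k\int_{-\infty}^uD_x\,dx. \tag{2}$$
Because $|D_x|\le S_x+NF(x)$, the integral $\int_{-\infty}^u|D_x|\,dx$ has a finite second moment. Fubini's theorem gives
$$\mathrm E_G(c_n^u-c)^2=\frac2{k^2}\iint_{x\le y<u}K(x,y)\,dx\,dy,\qquad K(x,y)=\mathrm E_G[D_xD_y]. \tag{3}$$

Fix $x\le y<u$, and write $s=NF(x)$ and $t=NF(y)$. The kernel vanishes if $s=0$, so let $s>0$. If $s\ge k$, then
$$K(x,y)=\mathrm E_G[(k-S_x)^+(k-S_y)^+]. \tag{4}$$
If $s<k$, then $D_x=S_x-s-(S_x-k)^+$, and $D_y=(k-t)^+$ on $\{S_x>k\}$. Hence
$$K(x,y)=\mathrm{Cov}_G(S_x,S_y\wedge k)-(k-t)^+\mathrm E_G(S_x-k)^+. \tag{5}$$

To evaluate the covariance, let $Y=WI\{L\le y\}$, let $R$ be a sum of $n-1$ independent copies of $Y$ under $G$, and define
$$h(w)=\mathrm E_G[(R+w)\wedge k-R\wedge k].$$
The function $h$ is nondecreasing and concave, with $h(0)=0$ and $h(1)\le1$. Conditioning on one replication and changing the measure,
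$$\mathrm{Cov}_G(S_x,S_y\wedge k)=n\,\mathrm{Cov}_G(WI\{L\le x\},h(Y))=s\big\{\mathrm E[h(W)\mid L\le x]-\mathrm E_Gh(Y)\big\}. \tag{6}$$

Next, let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. For an integer $m\ge t$, define
$$B_{m,t}=\sum_{i=1}^mI\{mU_i\le t\},\qquad K_m(s,t)=\mathrm E[(B_{m,s}\wedge k-s\wedge k)(B_{m,t}\wedge k-t\wedge k)].$$
The MSE of $\tilde c_N^u$ is given by Eq. (3) with kernel $K_N(s,t)$. Eqs. (4) and (5) hold for these counts as well, and for integer $k$,
$$\mathrm{Cov}(B_{m,s},B_{m,t}\wedge k)=s(1-t/m)\Pr\{\mathrm{Bin}(m-1,t/m)\le k-1\}. \tag{7}$$
In particular,
$$K_m(s,t)\ge0\quad\text{whenever } t\ge k. \tag{8}$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Suppose that Assumption 1 holds and $k\ge2$ is an integer. If $s\ge k$, or if Assumption 2 holds, then $K(x,y)\le K_n(s,t)$.*

**Lemma 2.** *If $k\ge2$ is an integer and $0<s\le t\le m$, then $K_m(s,t)\le K_{m+1}(s,t)$.*

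### 3.2. Comparison for monotone likelihood ratios

**Theorem 1.** *Suppose that $u\ge v$, Assumptions 1 and 2 hold, and $N\alpha\ge2$ is an integer. Then*
$$\mathrm E_G(c_n^u-c)^2\le \mathrm E(\tilde c_N^u-c)^2\le \mathrm E(\tilde c_N-c)^2 .$$

**Proof.** For $x\le y<u$ we have $t=\mathrm E_GS_y\le n$. Lemmas 1 and 2 give $K(x,y)\le K_n(s,t)\le K_N(s,t)$, and the first inequality follows from Eq. (3).

For the second, let $\tilde F_N$ be the ordinary empirical distribution function. Then
$$T=\tilde c_N-\tilde c_N^u=\frac1k\int_u^\infty(k-N\tilde F_N(y))^+dy .$$
If $\mathrm ET^2=\infty$, the MSE of $\tilde c_N$ is infinite. Otherwise,
$$\mathrm E[(\tilde c_N^u-c)T]=\frac1{k^2}\iint_{x<u\le y}K_N(s,t)\,dx\,dy .$$
This is nonnegative by Eq. (8), because $y\ge v$ implies $t\ge k$. Expanding $(\tilde c_N^u-c+T)^2$ completes the proof. □

**Corollary 1.** *Let $\lambda>0$ with $\psi(\lambda)=\log \mathrm Ee^{-\lambda L}<\infty$, and let $G$ be the exponentially tilted measure, so that $\mathcal L=e^{\lambda L+\psi(\lambda)}$. If $u\ge v$, $N\alpha\ge2$ is an integer, and*
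$$n\le N\le n\,e^{-\lambda u-\psi(\lambda)},$$
*then the conclusion of Theorem 1 holds.*

Note that $e^{\lambda u+\psi(\lambda)}$ is the Chernoff bound on $F(u)$. Up to the rounding of $N$, its reciprocal is therefore a guaranteed saving in replications. For example, let $L$ be standard normal and $\alpha=0.001$, so that $v\approx-3.09$. With $u=-3$ and $\lambda=3$, the factor is $e^{4.5}>90$. Thus 100 tilted replications are at least as accurate as 9000 ordinary ones. The corollary applies equally to discrete distributions, such as those of credit portfolios, for which the density assumption of [20] fails.

**Remark 1.** The bound $n/N$ cannot be increased. Let $L=-1$ with probability $s/N<\alpha$ and $L=0$ otherwise, and take $u=v=0$. Let $\mathcal L=wn/N$ on $\{L=-1\}$, where $1<w\le2$. As $s\to0$, the IS estimator has MSE asymptotic to $ws/k^2$, while the ordinary estimator has MSE asymptotic to $s/k^2$.

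**Remark 2.** The case $N\alpha=1$ must be excluded. Take $k=w=1$ and $s<1/2$ in the same example. The two MSEs equal
$$s^2+(1-2s)\{1-(1-s/m)^m\},$$
with $m=n$ for IS and $m=N$ for ordinary sampling. This expression is strictly decreasing in $m$, so the conclusion fails whenever $n<N$. We do not treat non-integer values of $N\alpha$. There is no integrality condition on $n\alpha$.

**Remark 3.** Theorem 1 has no analogue for VaR, even up to a constant factor. Let $N=n$. Let $L=0$ with probability $q>\alpha$ and $L=1$ otherwise, and take $u=1$. Let $\mathcal L=w$ on $\{L=0\}$, where $\max\{q,k/(k+1)\}<w<1$. Both assumptions hold. The MSE of $v_n^u$ is $\Pr\{\mathrm{Bin}(n,q/w)\le k\}$, and that of the ordinary VaR estimator is $\Pr\{\mathrm{Bin}(n,q)\le k-1\}$. Their ratio tends to infinity as $w\uparrow1$ and then $q\uparrow1$. Hence a condition that serves both risk measures asymptotically separates them in finite samples.

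### 3.3. Comparison for general likelihood ratios

We now drop Assumption 2.

**Theorem 2.** *Suppose that $u\ge v$ and Assumption 1 holds. Then*
$$0\le \mathrm E_Gc_n^u-c\le \mathrm E\tilde c_N^u-c\le \mathrm E\tilde c_N-c .$$
*If also $N\alpha\ge2$ is an integer, then $\mathrm E_G(c_n^u-c)^2\le(1+2e)\,\mathrm E(\tilde c_N^u-c)^2$.*

The proof is in the Appendix. We have not determined the best constant, but the next theorem shows that it exceeds one.

**Theorem 3.** *Let $N=n$ and $\alpha=k/n$, where $k$ is an integer with $2\le k\le n-1$. There exist a bounded $L$ with a smooth positive density on its range, a level $u>v$, and an IS measure such that $\mathcal L$ is a function of $L$, $\mathcal L<1$ on $\{L\le u\}$, and*
$$\mathrm E_G(c_n^u-c)^2>\mathrm E(\tilde c_n-c)^2 .$$

**Proof.** Set $w=(k-1)/(n-1)$ and $q=w(1-\alpha)/2<\alpha$. Fix $\beta\in(\alpha,(1+\alpha)/2)$, and let $0<\sigma<q$. Under the original measure, let $U$ be uniform on $(0,1)$. Define $\mathcal L=w$ for $U\in(\sigma,q]$ and $\mathcal L=\eta$ for all other $U\le\beta$. When $\eta\le1$ is close to 1, this gives $\{U\le\beta\}$ an IS probability below one. We spread the remaining probability uniformly over $(\beta,1)$.

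Let $\nu$ be a finite measure on $[0,1]$ with a smooth positive density, and put $L=\nu([0,U])$ and $u=\nu([0,\beta])$. As a function of $(s,t)$, the kernel $K$ does not depend on $\nu$. Write it as $K^\eta(s,t)$, and extend both kernels symmetrically. Multiplied by $k^2$, the two MSEs are
$$\iint_{[0,\beta]^2}K^\eta(na,nb)\,\nu(da)\nu(db)\quad\text{and}\quad\iint_{[0,1]^2}K_n(na,nb)\,\nu(da)\nu(db). \tag{9}$$

First take $\eta=1$, $s=n\sigma$ and $t=nq$. Then $S_x$ is $\mathrm{Bin}(n,\sigma)$, so $K^1(s,s)=K_n(s,s)$. By Eqs. (5)–(7),
$$\frac{K^1(s,t)-K_n(s,t)}s=h(1)-\mathrm E_Gh(Y)-(1-q)\Pr\{\mathrm{Bin}(n-1,q)\le k-1\}.$$
As $\sigma\to0$, we have $R\le(n-1)w=k-1$ with probability tending to one. Thus $h$ tends uniformly to the identity on $[0,1]$, and the right-hand side tends to
$$(1-q)\Pr\{\mathrm{Bin}(n-1,q)\ge k\}>0.$$

Fix $\sigma$ so small that $K^1(s,t)>K_n(s,t)$. If $\nu$ has a large enough point mass at $\sigma$ and a unit mass at $q$, the first integral in (9) exceeds the second. The kernels are jointly continuous in $(s,t,\eta)$. The strict inequality therefore persists for some $\eta<1$ and some weak approximation of $\nu$ with a smooth positive density. □

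The example has a simple explanation. An extreme replication is partly offset in the ordinary estimator, because it may push a moderately bad replication out of the tail average. Oversampling the moderately bad outcomes, but not the extreme ones, removes this offset. Assumption 2 excludes such designs.

## Appendix

Write $b(i;m,\theta)=\Pr\{\mathrm{Bin}(m,\theta)=i\}$, and define
$$\mu(d)=\min\Big\{\frac12,\ \frac18+\frac d2\Big\},\qquad d\ge0 .$$

For $B\sim\mathrm{Bin}(m,\theta)$ and integer $k$, conditioning on one trial gives
$$\mathrm E[(B-m\theta)I\{B>k\}]=m\theta(1-\theta)\,b(k;m-1,\theta). \tag{10}$$
We use two classical facts for the case in which $m\theta$ is an integer.

* The mean is a median, so $\Pr\{B\le m\theta\}\ge1/2$ [13].
* If $0<\theta<1/2$, then $\Pr\{B<m\theta\}\ge\Pr\{B>m\theta\}$. This is Simmons' inequality [19]; see also [17].

We also need the bounds
$$b(i;m,\theta)\le\frac12\quad(1\le i<m),\qquad b(i;m,\theta)\le\frac{i+1}{4i}\quad(1\le i\le m/2). \tag{11}$$
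To prove them, note that the maximum over $\theta$ is $b(i;m,i/m)$. Increasing $m>i$ by one multiplies this maximum by
$$\frac{(1+1/(m-i))^{m-i}}{(1+1/m)^m}\le1.$$
At $m=i+1$ the maximum is $(i/(i+1))^i\le1/2$, and at $m=2i$ it is $\binom{2i}i4^{-i}$. Finally, $\frac i{i+1}\binom{2i}i4^{-i}$ equals $1/4$ at $i=1$ and has successive ratios $(2i^2+3i+1)/(2i^2+4i)\le1$.

### A.1. Proof of Lemma 1

Replacing the weights by Bernoulli variables with the same means increases the convex part of the kernel and decreases its concave part. We bound both changes by multiples of the increase in variance, and show that the first is at least as large as the second.

#### A.1.1. Three propositions

**Proposition 1.** *Let $k\ge2$ be an integer, $0<s\le t\le n$, and $d=k-t>0$. Then*
$$2d\,\frac ts\,b(k;n-1,s/n)\le\mu(d).$$

**Proof.** The left-hand side vanishes if $n\le k$, so let $n\ge k+1$. Put $q=t/n$ and $a=k/n$. The function $b(k;n-1,\sigma)/\sigma$ is increasing for $\sigma\le(k-1)/(n-2)$. This range contains $q$ if $d\ge1$ or $n<2k$. In these two cases we may take $s=t$, and we use
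$$b(k;n-1,q)=\frac{1-a}{1-q}\,b(k;n,q). \tag{12}$$

*Case 1: $d\ge1$.* Stirling's bound for the binomial coefficient gives $b(k;n,q)\le e^{-nJ}/\sqrt{2\pi na(1-a)}$, where
$$J=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}=\int_q^a\frac{a-r}{r(1-r)}\,dr\ge\frac{(a-q)^2}{2a(1-q)} .$$
With $z=(a-q)\sqrt{n/\{a(1-q)\}}$, Eq. (12) yields
$$d\,b(k;n-1,q)\le\sqrt{\frac{1-a}{1-q}}\;\frac{ze^{-z^2/2}}{\sqrt{2\pi}}\le\frac1{\sqrt{2\pi e}}<\frac14 .$$
This suffices, because $\mu(d)=1/2$.

For $d<1$, we have $d(2-d)/2\le\mu(d)$. It is therefore enough to show that $(t/s)\,b(k;n-1,s/n)\le(2-d)/4$.

*Case 2: $d<1$ and $n\ge2k$.* By Eq. (11),
$$\frac ts\,b(k;n-1,s/n)=\frac{t(n-1)}{kn}\,b(k-1;n-2,s/n)\le\frac{k-d}{4(k-1)}\le\frac{2-d}4 .$$

*Case 3: $d<1$ and $n<2k$.* Let $i=n-k$, so that $1\le i\le n/2$. By Eqs. (11) and (12),
$$b(k;n-1,q)=\frac i{i+d}\,b(i;n,1-q)\le\frac{i+1}{4(i+d)}\le\frac{2-d}4 .\qquad\square$$

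**Proposition 2.** *Let $M\sim\mathrm{Bin}(n-1,\theta)$ with $0<\theta\le1$. If $\delta\ge0$ and the real number $j=n\theta+\delta$ is at least 2, then*
$$\Pi:=\mathrm E\big[(1\wedge(j-M)^+)^2\big]\ge\mu(\delta).$$

**Proof.** Let $m=n-1$. If $j\ge n$, then $\Pi=1$. So assume that $j<n$, which implies $m\ge2$.

Suppose first that $\theta\ge m/n$. Then $f=j-m\in[0,1)$ and $1-f=n(1-\theta)-\delta$. Since $f^2\ge f-1/4$,
$$\Pi=1-\theta^m(1-f^2)\ge1-b(m;n,\theta)-\theta^m\Big(\frac14-\delta\Big)\ge\frac12-\Big(\frac14-\delta\Big)^+\ge\mu(\delta).$$

Now suppose that $\theta<m/n$. Let $H$ be the distribution function of $M+U$, where $U$ is an independent uniform variable on $(0,1)$. The inequality $(1\wedge z^+)^2\ge1\wedge(z-1/4)^+$ gives $\Pi\ge H(j-1/4)$. By Eq. (11) and $\theta^m<(m/n)^m\le1/2$, the slope of $H$ on $[1,\infty)$ is at most $1/2$. We show below that
$$H(n\theta+1/2)\ge1/2 . \tag{13}$$
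It then follows that $\Pi\ge\frac12-\frac12(\frac34-\delta)^+=\mu(\delta)$.

To prove Eq. (13), consider the continuous function
$$g_a(\theta)=\Pr\{\mathrm{Bin}(m,\theta)+U\le m\theta+a\}.$$
It suffices to show that $g_{1/2}\ge1/2$ on $[0,1/2]$ and $g_1\ge1/2$ on $[1/2,1]$. On an interval where $\ell<m\theta+a<\ell+1$ for an integer $\ell$, put $r=m\theta-\ell$. Then
$$g_a(\theta)=\Pr\{\mathrm{Bin}(m,\theta)<\ell\}+(r+a)\,b(\ell;m,\theta),\qquad g_a'(\theta)=\frac{b(\ell;m,\theta)}{\theta(1-\theta)}\;r\,(1-a-\theta-r).$$

Take $a=1/2$ and $\theta\le1/2$. Between consecutive multiples of $1/m$, the derivative changes sign at most once, from positive to negative. The minimum of $g_{1/2}$ on $[0,1/2]$ is thus attained at a multiple of $1/m$ or at $1/2$. At $\theta=0$ and $\theta=1/2$ the value is $1/2$, by symmetry. At the other candidates it is at least $1/2$, by Simmons' inequality.

Take $a=1$. On $((\ell-1)/m,\ell/m)$ the derivative has the sign of $\theta+r=n\theta-\ell$. The minimum is therefore at $\theta=\ell/n$, where
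$$g_1(\theta)=\Pr\{\mathrm{Bin}(m,\theta)<\ell\}+(1-\theta)\,b(\ell;m,\theta)=\Pr\{\mathrm{Bin}(n,\ell/n)\le\ell\}\ge\frac12 .$$
This proves Eq. (13). □

**Proposition 3.** *Let $Y_1,\dots,Y_n$ be i.i.d. in $[0,1]$ with mean $q>0$. Let $S=\sum_iY_i$, $B\sim\mathrm{Bin}(n,q)$ and $V=n\mathrm E[Y_1(1-Y_1)]$. If $k\ge2$ is an integer and $d=k-nq>0$, then*
$$\mathrm E(B-k)^+-\mathrm E(S-k)^+\le V\,b(k;n-1,q), \tag{14}$$
$$\mathrm E[((k-B)^+)^2]-\mathrm E[((k-S)^+)^2]\ge V\mu(d). \tag{15}$$

**Proof.** The case $q=1$ is trivial. Given the $Y_i$, let $\xi_i$ be independent Bernoulli variables with means $Y_i$, and realize $B$ as $\sum_i\xi_i$. Since $\xi_i$ takes two values, the regression of $Y_i$ on $\xi_i$ is linear. Its slope is $\gamma=\mathrm{Var}(Y_1)/\{q(1-q)\}$. Hence
$$\mathrm E[B-S\mid\xi_1,\dots,\xi_n]=(1-\gamma)(B-nq).$$
Take expectations in $(B-k)^+-(S-k)^+\le(B-S)I\{B>k\}$. Eq. (10) and the identity $(1-\gamma)nq(1-q)=V$ give Eq. (14).

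For Eq. (15), let $Y^w$ take values in $\{0,w\}$ and have mean $q$, where $q\le w\le1$. With $w_0=\mathrm EY_1^2/q$, the variables $Y_1$ and $Y^{w_0}$ have the same first two moments, and $V=nq(1-w_0)$.

We recall the comparison of [1,18]. Let $\phi(y)=((a-y)^+)^2$ for any real $a$. Let $Q$ be the quadratic that agrees with $\phi$ at $0$ and is tangent to it at $w_0$. The function $(\phi-Q)'$ is concave, and it vanishes at $w_0$ and at some point of $(0,w_0)$. It follows that $\phi\le Q$ on $[0,\infty)$. Therefore
$$\mathrm E\phi(Y_1)\le \mathrm EQ(Y_1)=\mathrm EQ(Y^{w_0})=\mathrm E\phi(Y^{w_0}).$$

Define $\Phi(w)=\mathrm E[((k-w\,\mathrm{Bin}(n,q/w))^+)^2]$. Replacing one summand at a time, we find that the left-hand side of Eq. (15) is at least $\Phi(1)-\Phi(w_0)$. Furthermore,
$$\frac{d}{dw}\mathrm E\phi(Y^w)=\frac q{w^2}\{w\phi'(w)-\phi(w)+\phi(0)\}=q\,\big(1\wedge(a/w)^+\big)^2 .$$
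Differentiating each of the $n$ summands in this way gives
$$\Phi'(w)=nq\,\mathrm E\big[(1\wedge(k/w-M)^+)^2\big],\qquad M\sim\mathrm{Bin}(n-1,q/w).$$
Proposition 2, with $j=k/w$ and $\delta=d/w\ge d$, shows that $\Phi'(w)\ge nq\,\mu(d)$. Integrating over $[w_0,1]$ proves Eq. (15). □

#### A.1.2. Proof of Lemma 1

Given the IS sample, retain each replication with $L_i<u$ independently with probability $W_i$. The numbers retained in $(-\infty,x]$ and $(-\infty,y]$ are jointly distributed as $(B_{n,s},B_{n,t})$. By Jensen's inequality,
$$\mathrm E_G\varphi(S_y)\le \mathrm E\varphi(B_{n,t})\quad\text{for every convex }\varphi . \tag{16}$$

Suppose that $s\ge k$. As a function of any one weight, the integrand in Eq. (4) is a product of two nonnegative, nonincreasing convex functions, and is therefore convex. Applying Jensen's inequality to one weight at a time gives $K(x,y)\le K_n(s,t)$.

Suppose that $s<k$ and Assumption 2 holds. The function $h$ in Eq. (6) does not depend on $x$. Hence
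$$\mathrm{Cov}_G(S_x,S_y\wedge k)\le\frac st\,\mathrm{Cov}_G(S_y,S_y\wedge k)=\frac st\,\mathrm E_G\chi(S_y),\qquad \chi(a)=(t-a)(k-a)^+ . \tag{17}$$
By Eq. (7), the corresponding relation for the counts is an equality. Let $\Delta_x=\mathrm E(B_{n,s}-k)^+-\mathrm E_G(S_x-k)^+$, and define $\Delta_y$ in the same way. Eq. (5) gives
$$K_n(s,t)-K(x,y)\ge\frac st\{\mathrm E\chi(B_{n,t})-\mathrm E_G\chi(S_y)\}-(k-t)^+\Delta_x . \tag{18}$$

If $t\ge k$, then $\chi$ is convex, and the right-hand side is nonnegative by Eq. (16).

If $d=k-t>0$, write $\chi(a)=((k-a)^+)^2-d(a-k)^+-d(k-a)$. Let $V=n\mathrm E_G[Y(1-Y)]$. The analogous quantity at $x$ is at most $V$, so Eq. (14) gives
$$\Delta_x\le V\,b(k;n-1,s/n),\qquad \Delta_y\le V\,b(k;n-1,t/n).$$
Together with Eq. (15), these bounds show that the right-hand side of Eq. (18) is at least
$$\frac st\,V\Big\{\mu(d)-d\,b(k;n-1,t/n)-d\,\frac ts\,b(k;n-1,s/n)\Big\}.$$
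By Proposition 1, each subtracted term is at most $\mu(d)/2$. The lemma follows. □

### A.2. Proof of Lemma 2

Let $r=s/t$. Given $B_{m,t}=j$, the count $B_{m,s}$ is $\mathrm{Bin}(j,r)$. By Eqs. (4), (5) and the equality case of Eq. (17), we have $K_m(s,t)=\mathrm E\varphi(B_{m,t})$, where
$$\varphi(j)=\begin{cases}(k-j)^+\,\mathrm E(k-\mathrm{Bin}(j,r))^+,& s\ge k,\\[2pt] r\chi(j)-(k-t)^+\,\mathrm E(\mathrm{Bin}(j,r)-k)^+,& s<k.\end{cases}$$
The function $\varphi$ does not depend on $m$.

Following Hoeffding [10], consider $m+1$ independent trials. One has success probability $\epsilon$, and the others have success probability $\theta=(t-\epsilon)/m$. As $\epsilon$ increases from $0$ to $t/(m+1)$, the distribution of their sum $Z$ moves from that of $B_{m,t}$ to that of $B_{m+1,t}$. With $\nabla^2\varphi(j)=\varphi(j+2)-2\varphi(j+1)+\varphi(j)$,
$$\frac d{d\epsilon}\mathrm E\varphi(Z)=(\theta-\epsilon)\,\mathrm E\nabla^2\varphi(M),\qquad M\sim\mathrm{Bin}(m-1,\theta). \tag{19}$$
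Since $\theta\ge\epsilon$, it suffices to prove that $\mathrm E\nabla^2\varphi(M)\ge0$.

If $t\ge k$, then $\varphi$ is convex, being either $r\chi$ or a product of two nonnegative, nonincreasing convex sequences. So let $d=k-t>0$, and write $p_i=\Pr\{M=i\}$. Then
$$\nabla^2\varphi(j)=r\big[2I\{j\le k-2\}+(1-d)I\{j=k-1\}\big]-d\,r^2\,b(k-1;j,r).$$
If $m<k$, only the first term contributes and the claim follows. Assume that $m\ge k$. The function $\vartheta^k(1-\vartheta)^{m-k}$ is increasing on $[0,k/m]$, and $\theta<k/m$. Thus
$$r\,\mathrm E\,b(k-1;M,r)=r\,b(k-1;m-1,r\theta)\le p_{k-1}.$$
It remains to show that
$$\sum_{i\le k-2}p_i\ge\Big(d-\frac12\Big)p_{k-1}. \tag{20}$$

Let $\ell=\lceil t\rceil$ and $f=\ell-t\in[0,1)$, so that $d=k-\ell+f$. Because $\theta\le t/m$,
$$\frac{p_{i-1}}{p_i}\ge\frac{i(m-t)}{t(m-i)},\qquad1\le i\le m-1.$$
Hence $p_{\ell-1}\ge\dots\ge p_{k-1}$, and the terms with $\ell-1\le i\le k-2$ contribute at least $(k-\ell)p_{k-1}$. If $\ell\ge2$, there is the further term
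$$p_{\ell-2}\ge\frac{\ell-1}{\ell-f}\cdot\frac{m-\ell+f}{m-\ell+1}\,p_{\ell-1}\ge\frac f2\,p_{k-1}\ge\Big(f-\frac12\Big)p_{k-1}.$$
If $\ell=1$, then $p_0$ is among the terms already counted, because $k\ge2$. It satisfies the stronger bound $p_0\ge p_1/t\ge(1+f)p_{k-1}$. In both cases Eq. (20) holds. □

### A.3. Proof of Theorem 2

Eq. (19) is valid for any function $\varphi$. Apply it and Eq. (16) to the convex function $-(a\wedge k)$. Together with Jensen's inequality, they give
$$t\wedge k\ge \mathrm E_G(S_y\wedge k)\ge \mathrm E(B_{n,t}\wedge k)\ge \mathrm E(B_{N,t}\wedge k).$$
The bias comparison follows from Eq. (2) and $\tilde c_N^u\le\tilde c_N$.

Now let $k\ge2$ be an integer. Split the integral in Eq. (2) as $X_1+X_2$, over $x<v$ and $v\le x<u$ respectively. Define $\tilde X_1$ and $\tilde X_2$ in the same way for $\tilde c_N^u$. Lemmas 1 and 2 give $\mathrm E_GX_2^2\le \mathrm E\tilde X_2^2$, and Eq. (8) gives $\mathrm E\tilde X_1\tilde X_2\ge0$.

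Let $x\le y<v$, so that $d=k-t>0$. In Eq. (6), we have $h(W)\le h(1)\le1$ and, by concavity, $h(Y)\ge Yh(1)$. Therefore
$$K(x,y)\le s(1-t/n)\le s(1-t/N).$$

Put $q=t/N$ and $P=\Pr\{\mathrm{Bin}(N-1,q)\le k-1\}$. By Eq. (10) and the monotonicity of $\sigma^k(1-\sigma)^{N-k}$ on $[0,k/N]$,
$$\mathrm E(B_{N,s}-k)^+\le s(1-s/N)\,b(k;N-1,s/N)\le s(1-q)\,b(k;N-1,q).$$
Propositions 1 and 2, with $N$ in place of $n$ and with $j=k$, give $2d\,b(k;N-1,q)\le\mu(d)\le P$. Eqs. (5) and (7) then show that $K_N(s,t)\ge s(1-q)P/2$.

The number $P$ is the probability that a $\mathrm{Beta}(k,N-k)$ variable exceeds $q$, and its mean $k/N$ is larger than $q$. A variable with a log-concave density exceeds its mean with probability at least $1/e$ [14], so $P\ge1/e$. Consequently $\mathrm E_GX_1^2\le2e\,\mathrm E\tilde X_1^2$.

By the Minkowski and Cauchy–Schwarz inequalities,
$$\mathrm E_G(X_1+X_2)^2\le(1+2e)(\mathrm E\tilde X_1^2+\mathrm E\tilde X_2^2)\le(1+2e)\,\mathrm E(\tilde X_1+\tilde X_2)^2 .$$
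Dividing by $k^2$ completes the proof. □
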